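# Layers Cannot Agree to Disagree: Non-Convergence and a Critical Step-Size Exponent for Layer-Wise Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dr. Post-Training (Hu et al., 2026) treats general training data as a regularizer for a scarce target objective and lets every layer select its own samples. A regularizer normally comes with a regularized solution, a compromise at which training stops. We ask what that solution is, and find that generically there is none at which the layers score the data differently. The cause is rescaling symmetry, which is present in LoRA adapters, attention blocks and ReLU networks. If the partition splits such a symmetry, then for a generic data distribution the weights almost surely do not converge to any nondegenerate point of disagreement. This holds for every non-summable step-size schedule, even with an exact target gradient. If training converges to such a point up to rescaling, then among $L$ linked layers exactly one collapses to zero and the others diverge, at rates we determine. For step sizes $t^{-\alpha}$, even this weaker convergence requires $\alpha>1-1/L$. We prove that the exponent is exact at every depth, on an open set of distributions where global selection converges. On that set, rebalancing the layers after each step restores convergence for every $\alpha\in(0,1]$.

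## 1 Introduction

*Online data selection* adapts a model to a small target set by training on the general-data samples whose gradients align with the target gradient (Wang et al., 2024; Y. Hu et al., 2025). Hu et al. (2026) interpret this as *data regularization*: the target proposes a direction, and the general data limit how closely it can be followed. They introduce *Group-Wise Subset Update*, in which each parameter group keeps its own subset of the batch. Its layer-wise version, which even separates the two factors of a LoRA adapter, gives their largest gains.

In their analysis, the price of a finer partition is greater exposure to target noise. They prove that the iterates converge when the error floor vanishes and a Polyak–Łojasiewicz condition holds. The limit then minimizes the target loss, so the regularizer has no effect on the final loss. The case in which the general data actually hold the model back is left open:

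> *When the general data and the target pull in different directions, at what compromise does layer-wise selection come to rest?*

We show that it generically has no such resting point unless the layers stop disagreeing or the network degenerates. Multiplying one LoRA factor by $c$ and the other by $1/c$ leaves the model unchanged. In ordinary training, this symmetry removes one unknown from the stationarity equations and also makes one equation redundant. Layer-wise selection still loses the unknown, because each layer's ranking ignores scale. But the equation is no longer redundant, because the two factors train on different samples. The system is overdetermined, and the unsatisfied equation drives the weights along the symmetry.

We make this count rigorous and derive its consequences:

- **Non-existence.** For any smooth architecture and a generic general distribution, the mean update has no zero at a nondegenerate point of disagreement (Theorem 3.4).
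- **Runaway.** Convergence up to rescaling forces one layer in each linked chain to collapse and the others to diverge. It also forces $\alpha>1-1/L$ (Theorem 3.5, Corollary 3.6).
- **Sharpness and repair.** The exponent is exact for every $L$ on an open set of distributions. There, both global selection and rebalanced layer-wise selection converge (Theorem 4.1).

## 2 Related Work

### 2.1 Gradient-Based Data Selection

LESS (Xia et al., 2024), GREATS (Wang et al., 2024) and influence-based filtering (Y. Hu et al., 2025) choose one subset for the whole model. Fan et al. (2026) analyze the one-step gain of such selection under different optimizers. The closest work is Hu et al. (2026), who introduce per-group subsets and give the bias–variance and convergence bounds described above. Our results are consistent with those bounds. They concern the regime with a positive error floor, where the bounds do not say whether a limit exists.

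### 2.2 Rescaling Symmetry in Training

Gradient flow conserves differences of squared norms between layers linked by rescaling (Du et al., 2018; Arora et al., 2018; Marcotte et al., 2023). Weight decay and finite steps break these laws (Kunin et al., 2021). Gradient noise does so at second order in the step size and drives the weights toward an equilibrium on each orbit (Ziyin et al., 2024). Singh (2026) and Kim (2026) give identities for the imbalance created by adaptive optimizers. Our norm identity (2) is standard in this literature. What we add is that layer-wise selection creates a first-order drift that is constant along each orbit and generically cannot vanish, together with the resulting growth law and threshold.

Several ideas are borrowed. Generic drift along group orbits is familiar from equivariant dynamics (Krupa, 1990). Our random perturbation follows the method of prevalence (Hunt et al., 1992), and our convergence proof adapts the asynchronous argument of Tsitsiklis (1994). Rebalancing was proposed to improve ordinary training by Stock et al. (2019) and, for LoRA, by Castin et al. (2026).

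## 3 Group-Wise Selection Has No Contested Limit

We first fix the setting (Section 3.1) and define disagreement (Section 3.2). We then rule out rest points (Section 3.3) and describe the trajectories (Section 3.4). Proofs are in Appendix A.

### 3.1 Problem Setup

**Notation.** The parameters $\theta=(\theta^{(1)},\dots,\theta^{(P)})\in\mathbb R^d$ form $P$ groups, each of dimension at least two. A general sample $z=(x,y)$ has an input $x$ in a finite set $X$ and a label $y\in\mathbb R^C$. Its loss is

$$\ell(\theta;z)=\psi(f_\theta(x))-\langle y,f_\theta(x)\rangle,\qquad \psi\in C^2 .$$

Taking $\psi=\frac12\|\cdot\|^2$ gives the squared loss. Taking $\psi=0$, with $f_\theta(x)$ the vector of token log-probabilities, gives the log-loss with token weights or advantages $y$.

Each step draws $n$ i.i.d. general samples. Independently, it draws one of the distinct target-batch losses $\mathcal L_1,\dots,\mathcal L_M$, with probabilities $\pi_j>0$. The case $M=1$ is an exact target gradient. With $J_p(x)=\partial f_\theta(x)/\partial\theta^{(p)}$, the per-sample gradients and scores are

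$$g_i^{(p)}=J_p(x_i)^\top r_i,\qquad s_i^{(p)}=\langle g_i^{(p)},\nabla_p\mathcal L_j\rangle=\langle r_i,\kappa_{p,j}(x_i)\rangle. \tag{1}$$

Here $r_i=\nabla\psi(f_\theta(x_i))-y_i$, and $\kappa_{p,j}(x)=J_p(x)\nabla_p\mathcal L_j$ is the *scoring vector*.

**The update.** We treat both rules used in the experiments of Hu et al. (2026). Under *top-$k$*, with $1\le k<n$, each group keeps its $k$ highest scores, breaking ties by index. Under *filtering*, it keeps its nonnegative scores. The block $u^{(p)}$ is the average of the retained $g_i^{(p)}$, or zero if none is retained, and

$$\theta_{t+1}=\theta_t-\eta_tu_t .$$

Step sizes are positive, deterministic and bounded, with $\Lambda_t=\sum_{s<t}\eta_s\to\infty$. We write $\bar u(\theta)=\mathbb E[u\mid\theta]$ and call its zeros *rest points*.

**Assumption 1 (A split symmetry).** The groups are partitioned into $H<P$ *chains*, with singletons allowed. A *rescaling* multiplies each $\theta^{(p)}$ by some $c_p>0$, with product one over each chain. Rescalings leave $f_\theta$ and every $\mathcal L_j$ unchanged. These functions are $C^2$ on an open, rescaling-invariant set $\Theta$. Outside $\Theta$ the update may be any measurable function.

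The two factors of a LoRA adapter form a chain. So do the query/key, value/output and up/down projections of a Llama block. A bias-free ReLU network of depth $L$ is a chain of length $L$. When no block is zero, $\operatorname{bal}(\theta)$ denotes the rescaling of $\theta$ whose blocks have equal norms within each chain.

**General distributions.** Let $\mathcal Q$ be the complete metric space of probability densities $q$ on $X\times\mathbb R^C$ with finite norm $\|q\|=\operatorname{ess\,sup}e^{\|y\|}|q(x,y)|$.

### 3.2 Disagreement and Tension

**Definition 3.1 (Contested point).** An input $x$ is *disputed* if its scoring vectors $\kappa_{p,j}(x)$ are pairwise linearly independent. A point $\theta\in\Theta$ is *contested* if

1. no block $\theta^{(p)}$ and no scoring vector is zero, and
2. for each $p$, the only $v$ with $J_p(x)v=0$ for all disputed $x$ is $v=0$.

Thus the target still pulls on every group, and the groups use different criteria on enough inputs to identify each block separately. The contested set is open and does not depend on $q$.

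**Remark 3.2 (Disagreement is typical).** If $f_\theta$ and the $\mathcal L_j$ are analytic on $\mathbb R^d$, the contested set is empty or has full measure, since the conditions are non-vanishing conditions on analytic functions.

For example, let $f_\theta(x)=(W_0+BA)x$ with spanning inputs, $C\ge2$, and adapter rank at most both matrix dimensions. Take one analytic target loss whose matrix gradient $G$ satisfies $Gx\ne0$ on $X$ at $W_0$. Then $\kappa_A=BB^\top Gx$ and $\kappa_B=GA^\top Ax$. These are independent when $A^\top A=\varepsilon xx^\top$ and $BB^\top=\varepsilon bb^\top$, with $\varepsilon$ small and $b$ neither parallel nor orthogonal to $Gx$. Full-rank factors then satisfy condition 2, so almost every adapter is contested.

Write $N_p=\|\theta^{(p)}\|^2$, $e_p=\theta^{(p)}/\|\theta^{(p)}\|$ and $v_p=\|\theta^{(p)}\|u^{(p)}$. With the *effective step size* $\gamma_p=\eta_t/N_p$, one update reads

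$$\theta^{(p)}_+=\sqrt{N_p}\,(e_p-\gamma_pv_p),\qquad N_p^+=N_p+\eta_t\big(-2\langle e_p,v_p\rangle+\gamma_p\|v_p\|^2\big). \tag{2}$$

The *tension* $\tau_p(\theta)=-\langle\theta^{(p)},\bar u^{(p)}(\theta)\rangle$ measures how strongly the samples retained by group $p$ favor scaling its chain up.

**Lemma 3.3 (Selection ignores rescaling).** A rescaling preserves the contested set, every selected subset, every $v_p$ and every tension. Moreover, for each sample, $\langle\theta^{(p)},g_i^{(p)}\rangle$ is the same for all groups $p$ in a chain.

If a chain shares one subset, its tensions are therefore equal. With separate subsets they can differ, and no rescaling reduces the difference.

### 3.3 Non-Existence of Rest Points

> **Intuition:** Up to rescaling there are $d-(P-H)$ unknowns. A shared subset makes $P-H$ of the $d$ equations $\bar u=0$ redundant. Separate subsets make all $d$ equations independent.

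**Theorem 3.4 (No contested rest point).** Under Assumption 1, for either rule, there is a dense $G_\delta$ set $\mathcal Q_0\subset\mathcal Q$ of fully supported densities such that the following holds for $q\in\mathcal Q_0$. At any contested point where every $\bar u^{(p)}$ is a multiple of $\theta^{(p)}$, at most $H$ tensions vanish. In particular,

$$\bar u(\theta)\neq0\qquad\text{at every contested }\theta .$$

The proof also shows that an arbitrarily small random perturbation of any $q\in\mathcal Q$ lies in $\mathcal Q_0$ with probability one.

### 3.4 From Rest Points to the Trajectory

The model could still settle while the weights move along the symmetry. The next theorem shows that this can happen in only one way.

**Theorem 3.5 (One layer collapses, the others diverge).** Let $q\in\mathcal Q_0$. From any initialization, the following holds almost surely on the event that $\operatorname{bal}(\theta_t)$ converges to a contested point $\bar\theta$. In each chain, of length $L$ say, exactly one group $p_*$ has zero tension at $\bar\theta$, and the others have positive tension. Furthermore,

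$$\|\theta_t^{(p)}\|^2\sim2\tau_p(\bar\theta)\Lambda_t\quad(p\ne p_*),\qquad \|\theta_t^{(p_*)}\|^2\asymp\Lambda_t^{-(L-1)}, \tag{3}$$

and necessarily

$$\eta_t\Lambda_t^{L-1}\to0. \tag{4}$$

The group that asks for the smallest scale gets its way. The others keep growing, and it shrinks to cancel them. Its effective step size is then of order $\eta_t\Lambda_t^{L-1}$, so its collapse works against the decay of the learning rate.

**Corollary 3.6 (Non-convergence).** Let $q\in\mathcal Q_0$, and let $L$ be the length of the longest chain. Almost surely:

1. for every schedule, $\theta_t$ does not converge to a contested point;
2. if $\eta_t=\eta(t+1)^{-\alpha}$ with $0\le\alpha\le1-1/L$, neither does $\operatorname{bal}(\theta_t)$, however small $\eta$ is.

> **Takeaway:** Splitting a rescaling symmetry has a cost that is present even without target noise. Generically, the weights cannot settle at a compromise that the layers still contest.

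## 4 The Exact Threshold and a Repair

We now prove a converse at every depth. The proof is in Appendix B.

**The model.** Take a single input, $L\ge2$ vector layers, and

$$f_\theta=\theta^{(1)}\otimes\cdots\otimes\theta^{(L)},\qquad \ell=\tfrac12\|f_\theta-y\|^2,\qquad \mathcal L_\star=\tfrac12\|f_\theta-y_\star\|^2 .$$

For $L=2$ this is a rank-one adapter. In general it is the end-to-end filter of a linear convolutional network with non-overlapping windows.

Training uses top-$k$ with the exact target gradient. It starts from unit layers $\theta_0=(\mu_1,\dots,\mu_L)$, and we put $\mu=f_{\theta_0}$. Let $\phi_l$ be the angle between $\theta^{(l)}$ and $-\nabla_l\mathcal L_\star$.

**Assumption 2 (Initial disagreement).** The point $\theta_0$ is contested, and at $\theta_0$ a unique layer $l_*$ minimizes $\cos\phi_l$.

For instance, let $E_l$ be $\mu$ with its $l$-th factor replaced by an orthogonal unit vector, and set $y_\star=2\mu+\sum_l lE_l$. Then $\kappa_l=-(\mu+lE_l)$ and $\cos\phi_l=(1+l^2)^{-1/2}$, so the assumption holds.

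We compare three methods. *Layer-Wise* is the update of Section 3. *Global* sums the layers' scores and uses one subset. *Rebalanced* is Layer-Wise followed by $\theta\leftarrow\operatorname{bal}(\theta)$ after every step. Rebalancing changes neither the model nor the subsets that it would select next.

**Theorem 4.1 (The critical exponent is $1-1/L$).** Under Assumption 2, there are a neighborhood $\mathcal W$ of $\mu$ among rank-one tensors and an open set $\mathcal U\subset\mathcal Q$, containing $\mathcal N(\mu,\delta^2I)$ for all small $\delta>0$, with the following properties. Let $q\in\mathcal U$ and $\eta_t=\eta(t+1)^{-\alpha}$ with $0\le\alpha\le1$.

1. **Layer-Wise, $\alpha\le1-1/L$.** For every $\eta>0$, almost surely $f_{\theta_t}$ does not converge to any point of $\mathcal W$.

Each of the following holds with probability tending to one as $\eta\to0$.

2. **Layer-Wise, $\alpha>1-1/L$.** The model $f_{\theta_t}$ converges in $\mathcal W$, $\operatorname{bal}(\theta_t)$ converges to a contested point, and (3) holds with $p_*=l_*$.
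3. **Global, $\alpha>1/2$.** The weights $\theta_t$ converge to a contested point.
4. **Rebalanced, $\alpha>0$.** The weights $\theta_t$ converge to a contested point.

Since $\mathcal U$ is open, it meets $\mathcal Q_0$. Hence the behavior in Theorem 3.5 occurs, the exponent in Corollary 3.6 cannot be improved, and the corollary is false for global selection.

> **Takeaway:** The usual conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ do not suffice for layer-wise selection once $L\ge3$, even for convergence of the model. In this setting, rebalancing removes the obstruction.

## 5 Discussion

### 5.1 Choosing a Partition

A partition matters through the symmetries it splits, as well as through its number of groups. The sublayer-wise partition of Hu et al. (2026) keeps each transformer pair listed in Section 3.1 inside one group. Their layer-wise partition splits all of them. Rebalancing keeps the finer partition at the cost of one norm computation and one scaling per layer.

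### 5.2 Scope of the Results

The results are asymptotic and concern SGD without weight decay. We have not measured the drift in language models, and we do not analyze AdamW, although Theorem 3.4 concerns the direction passed to any optimizer. Labels must have a density, which covers randomly perturbed token weights but not exactly discrete labels.

Limits that are not contested remain possible, including points that fit a target batch exactly. Adapters of higher rank also have rotational symmetries. Corollary 3.6 applies to their factors, but it does not decide whether the product $BA$ converges.

Hu et al. (2026) also study exact projection, which top-$k$ approximates. We have not extended Theorem 3.4 to that rule. Remark B.1 shows that it too has no rest point near $\mu$ in the model of Section 4.

## 6 Conclusion

We asked where layer-wise data regularization comes to rest. When the partition splits a rescaling symmetry, it generically does not come to rest at any contested point. The model can converge while the weights diverge, and the critical decay exponent for this is $1-1/L$.

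## Appendix A: Omitted Details from Section 3

Throughout, $K$ denotes a finite constant that may change between lines. We write $Z=1+\sum_i\|y_i\|$ for the size of a batch, which has exponential tails. The symbol $\mathbb E_t$ denotes expectation given the history $\mathcal F_t$ before step $t$.

### A.1 Invariance

*Proof of Lemma 3.3.* By the chain rule, a rescaling divides $J_p$, $g_i^{(p)}$ and $\nabla_p\mathcal L_j$ by $c_p$. It therefore divides the scoring vectors and scores of group $p$ by $c_p^2$. This preserves Definition 3.1 and the selected subsets. Hence $u^{(p)}$ is divided by $c_p$, while $v_p$ and $\tau_p$ are unchanged. For the last claim, differentiate the sample's loss along $c_p=s$, $c_{p'}=1/s$ at $s=1$. ∎

### A.2 Dependence on the General Distribution

For signed densities of finite norm, define

$$F(\theta;q_1,\dots,q_n)=\sum_j\pi_j\int u(\theta;z_1,\dots,z_n,j)\prod_iq_i(z_i)\,dz .$$

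Then $\bar u(\theta)=F(\theta;q,\dots,q)$. Where all scoring vectors are nonzero, ties have measure zero, so this multilinear form is symmetric.

**Lemma A.1 (Regularity).** On a compact subset of $\Theta$ where no scoring vector vanishes, $F$ is bounded and Lipschitz in $\theta$, with constants at most $K\prod_i\|q_i\|$. This holds for any partition, including the trivial one.

*Proof.* It suffices to work on a small closed ball, with $\|q_i\|\le1$ and with the inputs and $j$ fixed. By (1), $\|u\|\le KZ$, which gives boundedness. Between two points at distance $\Delta$, gradients and scores change by at most $KZ\Delta$. Batches whose subsets do not change thus contribute $O(\Delta)$.

A subset can change only if some $s_i^{(p)}$, or some $s_i^{(p)}-s_{i'}^{(p)}$ with $i\ne i'$, has absolute value at most $KZ\Delta$ at the first point. Each of these is an affine function of $(y_1,\dots,y_n)$ with gradient bounded away from zero. Within the shell $m\le Z<m+1$, such labels have volume at most $K(m+1)^{nC}\Delta$, and $\prod_i|q_i|\le e^{1-m}$. Their total contribution is at most

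$$K\Delta\sum_{m\ge1}(m+1)^{nC+1}e^{1-m}=O(\Delta).\qquad∎$$

For $x\in X$ and $a\in\mathbb Z^C$, let $\nu_{x,a}$ be the uniform density on $\{x\}\times(a+[0,1)^C)$. The next lemma shows that disagreement leaves no redundant equation.

**Lemma A.2 (Spanning).** If $\theta$ is contested and $q\in\mathcal Q$, the vectors $F(\theta;\nu_{x,a},q,\dots,q)$ span $\mathbb R^d$.

*Proof.* Let $v$ be orthogonal to all of them. Fix a disputed $x$ and a vector $r$ lying on none of the hyperplanes $\kappa_{p,j}(x)^\perp$. Take $a=\lfloor-\lambda r\rfloor$ and let $\lambda\to\infty$.

The first candidate has residual $\lambda r+O(1)$. Group $p$ eventually retains it if $\langle r,\kappa_{p,j}(x)\rangle>0$ and eventually rejects it otherwise. When it is retained, its weight is $1/k$ under top-$k$. Under filtering, its weight is the reciprocal of one plus the number of other retained candidates. In both cases the mean weight $c_{p,j}$ is positive and independent of $r$. The other candidates contribute $O(1)$ in expectation. Dividing by $\lambda$ and using dominated convergence gives

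$$\Big\langle r,\ \sum_{p,j}\pi_jc_{p,j}\,\mathbf 1\{\langle r,\kappa_{p,j}(x)\rangle>0\}\,J_p(x)v^{(p)}\Big\rangle=0 .$$

On each open chamber cut out by the hyperplanes, the sum is constant and orthogonal to the whole chamber. It is therefore zero.

Since $x$ is disputed, the hyperplanes are distinct. For each $(p,j)$ there are thus two chambers separated by $\kappa_{p,j}(x)^\perp$ alone. Subtracting their sums gives $J_p(x)v^{(p)}=0$. This holds for all disputed $x$, so $v=0$. ∎

### A.3 Proof of Theorem 3.4

**The count.** The balanced contested points form a smooth manifold $\mathcal S$ of dimension $D=d-P+H$. For $A\subset[P]$ with $|A|=H+1$, let

$$V_A(\theta)=\{v:\ v^{(p)}\perp\theta^{(p)}\text{ for all }p\notin A\},\qquad \dim V_A(\theta)=D+1 .$$

By Lemma 3.3, the conclusion fails for $q$ exactly when $\bar u(\theta)\perp V_A(\theta)$ for some $A$ and some $\theta\in\mathcal S$. Let $\mathcal Q_0$ consist of the fully supported densities for which this does not happen.

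By Lemma A.1, $\bar u$ is jointly continuous in $(\theta,q)$. Failure on a given compact subset of $\mathcal S$ is therefore a closed condition on $q$, and $\mathcal S$ is $\sigma$-compact. Full support is a countable intersection of open conditions. So $\mathcal Q_0$ is a $G_\delta$ set.

**The perturbation.** Fix $q\in\mathcal Q$ and enumerate the $\nu_{x,a}$ as $\nu_1,\nu_2,\dots$. Choose $\varepsilon_i>0$ with $\sum_i\varepsilon_i\|\nu_i\|$ arbitrarily small. For independent uniform variables $b_i\in[0,1]$, set

$$q_b=q+\sum_i\varepsilon_ib_i\nu_i .$$

Its normalization is close to $q$ and almost surely has full support. We show that it almost surely lies in $\mathcal Q_0$, which proves density. Normalizing only multiplies $F$ by a positive number, so we work with $q_b$.

Fix $A$ and one of countably many charts of $\mathcal S$ on which $V_A$ has a smooth orthonormal frame. Let $G(\theta,b)\in\mathbb R^{D+1}$ list the inner products of $F(\theta;q_b,\dots,q_b)$ with this frame. We have

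$$\partial_{b_i}F(\theta;q_b,\dots,q_b)=n\varepsilon_iF(\theta;\nu_i,q_b,\dots,q_b).$$

By Lemma A.2, every $(\theta,b)$ admits a set $B$ of $D+1$ indices for which $\partial G/\partial b_B$ is invertible. There are countably many sets $B$. It therefore suffices to fix one and show that the event

$$\{b:\ G(\theta,b)=0\text{ and }\partial G/\partial b_B\text{ is invertible, for some }\theta\}$$

is null. This event is $\sigma$-compact in the product topology, hence measurable.

**The event is null.** Condition on the coordinates outside $B$. Then $G$ is a polynomial in $b_B$ whose coefficients are locally Lipschitz in $\theta$. Consider a small product neighborhood of a point where its derivative in $b_B$ is invertible. For some $c>0$, any two zeros $(\theta,b_B)$ and $(\theta',b_B')$ in this neighborhood satisfy

$$c\|b_B-b_B'\|\le\|G(\theta,b_B')-G(\theta,b_B)\|=\|G(\theta,b_B')-G(\theta',b_B')\|\le K\|\theta-\theta'\| .$$

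The corresponding values of $b_B$ form a Lipschitz image of a subset of $\mathbb R^D$, which is null in $\mathbb R^{D+1}$. Countably many such neighborhoods suffice, and Fubini's theorem completes the proof. ∎

### A.4 Trajectory Analysis

**Lemma A.3 (Weighted averaging).** Let $a_t\in[0,K]$ be $\mathcal F_t$-measurable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le K$. Almost surely on $\{\sum_ta_t=\infty\}$,

$$\sum_{s\le t}a_s\xi_s=o\Big(\sum_{s\le t}a_s\Big).$$

*Proof.* Put $A_t=1+\sum_{s\le t}a_s$. Then $\sum_ta_t^2/A_t^2\le K\sum_t(A_{t-1}^{-1}-A_t^{-1})\le K$. The martingale $\sum_ta_t\xi_t/A_t$ is bounded in $L^2$, so it converges. Apply Kronecker's lemma. ∎

*Proof of Theorem 3.5.* Let $\Pi_p$ be the orthogonal projection onto $e_p^\perp$. By Lemma 3.3, the conditional law of $v_p$ depends only on $\operatorname{bal}(\theta_t)$.

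Cover $\mathcal S$ by countably many small, relatively compact open sets $V$, on each of which $\|v_p\|\le KZ$. We work on the event $\bar\theta\in V$. When applying Lemma A.3, we multiply the martingale differences by $\mathbf 1\{\operatorname{bal}(\theta_t)\in V\}$. On this event, that changes only finitely many terms.

**Step 1: every effective step size tends to zero.** Fix a contested point. Since $e_p^\perp\ne\{0\}$, Definition 3.1 gives an input $x$ with $\Pi_pJ_p(x)^\top\ne0$. By full support, with positive probability all candidates have input $x$ and at least one is retained. Every nonempty average of their labels has a density, so $\Pi_pv_p\ne0$ almost surely on this event.

For almost every batch, $v_p$ is continuous at the given point. By Fatou's lemma, we may therefore choose the sets $V$ so that on each of them, for some $c>0$,

$$\Pr\big(\|\Pi_pv_p\|>c,\ \|v_p\|<1/c\big)>c .$$

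Suppose $\gamma_{p,t}\ge\varepsilon$ infinitely often. By the conditional Borel–Cantelli lemma, the displayed event occurs at infinitely many of those steps. At each of them, the sine of the angle between $e_{p,t}$ and $e_{p,t+1}$ is

$$\frac{\gamma_p\|\Pi_pv_p\|}{\|e_p-\gamma_pv_p\|}\ge\frac{\varepsilon c}{1+\varepsilon/c}.$$

This contradicts convergence of the line spanned by $e_{p,t}$. Hence $\gamma_{p,t}\to0$.

**Step 2: the norms.** Sum (2) and apply Lemma A.3 with weights $\eta_t$. The weighted averages of $-\langle e_p,v_p\rangle$ converge to $\tau_p(\bar\theta)$, since the tension is continuous. The weighted averages of $Z_t^2$ converge, so by Step 1 those of $\gamma_p\|v_p\|^2$ tend to zero. Therefore

$$N_{p,t}/\Lambda_t\to2\tau_p(\bar\theta). \tag{5}$$

In particular, all tensions are nonnegative. The product of the $N_{p,t}$ over a chain is invariant under rescaling, so it has a finite positive limit. Thus at least one tension in each chain is zero.

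**Step 3: the directions.** By (5), $N_{p,t}=O(1+\Lambda_t)$. Since $\sum_{s<t}\eta_s/(1+\Lambda_s)\ge\log(1+\Lambda_t)$, we get $\sum_t\gamma_{p,t}=\infty$. Normalizing (2) gives

$$e_p^+=e_p-\gamma_p\Pi_pv_p+O(\gamma_p^2\|v_p\|^2), \tag{6}$$

with an absolute constant. Sum (6), divide by $\sum_{s\le t}\gamma_{p,s}$, and apply Lemma A.3 with weights $\min(\gamma_{p,t},1)$. The increments of $e_p$ telescope to a bounded quantity, and the remainder averages to zero as in Step 2. Hence $\Pi_p\bar u^{(p)}(\bar\theta)=0$ for every $p$.

**Step 4: exactly one zero per chain.** By Step 3 and Theorem 3.4, at most $H$ tensions vanish. By Step 2, each chain therefore has exactly one zero tension. Equation (5) and convergence of the product of the norms give (3). Finally, $\gamma_{p_*,t}\asymp\eta_t\Lambda_t^{L-1}$, so Step 1 gives (4). ∎

*Proof of Corollary 3.6.* If $\theta_t$ converges to a contested point, then so does $\operatorname{bal}(\theta_t)$, and the norms stay bounded. This contradicts (3), because some chain has length at least two. For the second claim, $\eta_t\Lambda_t^{L-1}\asymp t^{L-1-L\alpha}$, which violates (4). ∎

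## Appendix B: Omitted Details from Section 4

This appendix proves Theorem 4.1. We describe the mean update near $\mu$, prove Part 1, and then prove Parts 2–4 together.

### B.1 The Mean Update Near $\mu$

Let $\rho=\prod_l\|\theta^{(l)}\|$ and $w=(e_1,\dots,e_L,\rho)$. Measure distances by the largest block norm. Let $\mathcal K$ be the set of such $w$ within distance $\varepsilon$ of $w_0=(\mu_1,\dots,\mu_L,1)$, and put

$$\mathcal W=\{\rho\,e_1\otimes\cdots\otimes e_L:\ w\in\mathcal K\}.$$

Let $I=(N_l-N_L)_{l<L}$ be the imbalance. Near $\theta_0$, the implicit function theorem makes $\theta$ a smooth function of $(w,I)$.

For a tensor $y$, let $y_{[l]}$ be its contraction with all $e_j$, $j\ne l$. Let $\hat Y_l$ be the average of $y_{[l]}$ over the labels retained for layer $l$, and set $\hat R_l=\langle\hat Y_l,e_l\rangle$. Write $Y_l$ and $R_l$ for their expectations. Direct differentiation gives

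$$v_l=\rho(\rho e_l-\hat Y_l),\qquad \tau_l=\rho(R_l-\rho). \tag{7}$$

Under layer-wise selection, $Y_l$ depends only on $w$. Under global selection it depends on $(w,I)$, and all the $\hat R_l$ coincide.

We claim that $\varepsilon$ and $\mathcal U$ can be chosen so that every point with $w\in\mathcal K$ is contested and, for each $q\in\mathcal U$:

- **(a)** The maps $w\mapsto Y_l/R_l$ and $w\mapsto R_l$ are $\frac12$-Lipschitz on $\mathcal K$. Their values are within $\varepsilon/2$ of $\mu_l$ and $1$, respectively. For Global, this holds for each fixed $\|I\|\le\varepsilon$, and the maps are continuous in $(w,I)$.
- **(b)** Under layer-wise selection, $\min_{\mathcal K}(R_l-R_{l_*})>0$ for every $l\ne l_*$.

First take $q=\mathcal N(\mu,\delta^2I)$. Let $c_{n,k}>0$ be the expected average of the largest $k$ of $n$ independent standard normal variables. Top-$k$ with scoring vector $\kappa$ retains labels with mean $\mu-\delta c_{n,k}\kappa/\|\kappa\|$.

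For layer $l$, the scoring vector $\kappa_l$ is $f_\theta$ with its $l$-th factor replaced by $\nabla_l\mathcal L_\star$. For Global it is $\sum_l\kappa_l$. This sum is nonzero near $\theta_0$, because its inner product with $f_\theta-y_\star$ is $\|\nabla\mathcal L_\star\|^2$. Up to terms that are $O(\delta)$ in both supremum and Lipschitz norm, we therefore have

$$Y_l/R_l=\mu_l/\langle\mu_l,e_l\rangle,\qquad R_l=\prod_j\langle\mu_j,e_j\rangle .$$

Since $\langle\mu_j,e_j\rangle=1-\frac12\|e_j-\mu_j\|^2$, these expressions are $O(\varepsilon)$-Lipschitz on $\mathcal K$. They lie within $O(\varepsilon^2)$ of $\mu_l$ and $1$. Under layer-wise selection we also have the exact identity

$$R_l-R_{l_*}=\delta c_{n,k}(\cos\phi_l-\cos\phi_{l_*}).$$

Choosing $\varepsilon$ small and then $\delta$ small gives (a) and (b) with strict margins. By Lemma A.1 and multilinearity, $Y_l$ depends continuously on $q$ in both norms. The two properties therefore persist on a neighborhood of each of these Gaussians. Let $\mathcal U$ be the union of those neighborhoods.

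### B.2 Non-Convergence at and Below the Threshold

Suppose that $f_{\theta_t}$ converges to a point of $\mathcal W$ under Layer-Wise. Then $\rho_t$ converges, and so does the line spanned by each $e_{l,t}$. The finitely many limit points of $\operatorname{bal}(\theta_t)$ differ by sign changes with product one. They are all contested and have the same tensions.

Steps 1 and 2 of Appendix A.4 use only these facts. With one input and top-$k$, they do not need full support. Thus $\gamma_{l,t}\to0$ and (5) holds. By (7) and (b), $\tau_l>\tau_{l_*}\ge0$ for $l\ne l_*$. This gives (3), and hence $\gamma_{l_*,t}\asymp\eta_t\Lambda_t^{L-1}$. For $\alpha\le1-1/L$ this does not tend to zero, which proves Part 1.

### B.3 Convergence

**A common recursion.** Put $\Gamma=\sum_l\gamma_l$ and $\omega_l=\gamma_l/\Gamma$. Suppose that $w\in\mathcal K$ and that $\Gamma Z^2$ is below a small constant. Equations (2), (6) and (7) give

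$$e_l^+=e_l+\gamma_l\rho(\hat Y_l-\hat R_le_l)+O(\gamma_l^2Z^2),$$

$$\rho^+=\rho+\rho^2\sum_l\gamma_l(\hat R_l-\rho)+O(\Gamma^2Z^2).$$

Rebalancing does not change $w$. In all three methods, each block $w^i$ therefore satisfies

$$w^i_{t+1}=(1-a_t^i)w_t^i+a_t^i(T_t^i+\xi_t^i+r_t^i). \tag{8}$$

For the block $e_l$, we have $a=\gamma_l\rho R_l$ and $T=Y_l/R_l$. For the block $\rho$, we have $a=\rho^2\Gamma$ and $T=\sum_l\omega_lR_l$. The centered first-order terms satisfy $\mathbb E_t\xi_t^i=0$ and $\|\xi_t^i\|\le KZ_t$ for every batch. The remainders satisfy $\|r_t^i\|\le K\Gamma_tZ_t^2$ under the smallness condition.

**Stopping.** Let $\sigma$ be the first time at which $w_t\notin\mathcal K$ or the following side condition fails.

- For Layer-Wise, require $\max_lN_{l,t}\le K_0(1+\Lambda_t)$, with $K_0$ chosen below.
- For Global, require $\|I_t\|\le\varepsilon$.
- For Rebalanced, there is no side condition.

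Let $t<\sigma$. Since $1/N_l=\rho^{-2}\prod_{j\ne l}N_j$, Layer-Wise has $\Gamma_t\le K\eta_t(1+\Lambda_t)^{L-1}$. The other two methods have $N_l\asymp1$, so $\Gamma_t\le K\eta_t$. In each stated range of $\alpha$, there is therefore $\beta>0$ such that, for $\eta\le1$,

$$\max(\Gamma_t,a_t^i)\le\bar a_t:=K\eta(t+1)^{-\beta}\qquad(t<\sigma).$$

Take $\eta$ small enough that $\bar a_0\le1$.

**The accumulated noise is small.** Fix a block, and set $a_t=\xi_t=0$ for $t\ge\sigma$. Define $m_0=0$ and $m_{t+1}=(1-a_t)m_t+a_t\xi_t$. Choose an integer $h\ge2$ with $(h+1)\beta>1$. Taylor's formula and Young's inequality give

$$\begin{aligned}\mathbb E_t\|m_{t+1}\|^{2h}&\le(1-a_t)\|m_t\|^{2h}+Ka_t^2\|m_t\|^{2h-2}+Ka_t^{2h}\\&\le(1-a_t/2)\|m_t\|^{2h}+K\bar a_t^{h+1}.\end{aligned}$$

Consequently,

$$\|m_t\|^{2h}+\tfrac12\sum_{s<t}a_s\|m_s\|^{2h}+K\sum_{s\ge t}\bar a_s^{h+1}$$

is a nonnegative supermartingale with initial value $O(\eta^{h+1})$. By the maximal inequality, $\sup_t\|m_t\|\le\varepsilon/4$ with probability tending to one as $\eta\to0$. By supermartingale convergence, $\|m_t\|$ converges and $\sum_ta_t\|m_t\|^{2h}<\infty$. Hence $m_t\to0$ almost surely on $\{\sum_ta_t=\infty\}$.

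**The process does not stop.** Almost surely $(t+1)^{-\beta}Z_t^2\to0$, and the law of this sequence does not depend on $\eta$. So, with probability tending to one, the smallness condition and the bound $\|r_t^i\|\le\varepsilon/4$ hold for all $t<\sigma$.

In Parts 2 and 3 we have $\alpha>1/2$. By the inequalities of Kolmogorov and Markov, with probability tending to one we also have

$$\sum_{s<t}\eta_sZ_s\le1+\Lambda_t\,\mathbb EZ\quad\text{for all }t,\qquad \sum_t\eta_t^2Z_t^2\le\eta . \tag{9}$$

Work on the intersection of these events and those bounding each $m^i$. For $t\le\sigma$, equation (8) makes $w_t^i-m_t^i$ a convex combination of $w_0^i$ and the points $T_s^i+r_s^i$ with $s<t$. By (a),

$$\|w_t^i-w_0^i\|\le\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon .$$

For Layer-Wise, (2) gives $N_l^+-N_l\le K_1\eta_tZ_t$, where $K_1$ does not depend on $K_0$. By (9), the side condition holds up to and including time $\sigma$ if $K_0=1+K_1+K_1\mathbb EZ$.

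For Global, the first-order terms of (2) cancel in $I$, so $\|I_{t+1}-I_t\|\le K\eta_t^2Z_t^2$. By (9), its side condition holds for small $\eta$. Thus $\sigma=\infty$ in every case.

**The maps $T_t^i$ stabilize.** In every case $N_{l,t}=O(1+\Lambda_t)$. Therefore $\sum_ta_t^i=\infty$, and both $m_t^i$ and $r_t^i$ tend to zero.

- For Layer-Wise, the increment of $N_l-N_{l_*}$ is $2\eta_t\rho(\hat R_l-\hat R_{l_*})+o(\eta_t)$. Lemma A.3 and (b) give $N_l\to\infty$ for $l\ne l_*$. Hence $N_{l_*}\to0$ and $\omega_{l_*}\to1$.
- For Global, all the $R_l$ coincide, and $I_t$ converges because its increments are summable.
- For Rebalanced, $\omega_l=1/L$.

Along each such trajectory, $T_t^i=T_\infty^i(w_t)+o(1)$ for some $\frac12$-Lipschitz map $T^i_\infty$.

**The state converges.** Let $\Omega\subset\mathcal K$ be the set of limit points of $w_t$. Since $\sum_ta_t^i=\infty$, the weight of any fixed initial segment in the convex combination above tends to zero. Every limit point of $w_t^i$ therefore lies in the closed convex hull of $T_\infty^i(\Omega)$. That hull has diameter at most $\frac12\operatorname{diam}\Omega$. Maximizing over the blocks gives

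$$\operatorname{diam}\Omega\le\tfrac12\operatorname{diam}\Omega ,$$

so $w_t$ converges in $\mathcal K$.

For Rebalanced, $\theta_t$ is a continuous function of $w_t$. For Global, it is a continuous function of $(w_t,I_t)$. This proves Parts 3 and 4. For Layer-Wise, $\operatorname{bal}(\theta_t)$ and $f_{\theta_t}$ converge, and the argument of Appendix B.2 gives (3). This proves Part 2. ∎

**Remark B.1 (Exact projection).** Let the labels be $y_i=\mu+\delta\zeta_i$ with standard Gaussian $\zeta_i$. Under exact projection, layer $l$ chooses the $k$-subset whose average of $(\zeta_i)_{[l]}$ is nearest to $b_l=(y_\star-\mu)_{[l]}/\delta$. By orthogonal invariance, this average has mean $\varphi(\|b_l\|)\,b_l/\|b_l\|$ for a scalar function $\varphi$. As $\|b_l\|\to\infty$, the choice becomes top-$k$ along $b_l$, so $\varphi\to c_{n,k}$ by dominated convergence.

At $w_0$, the angle between $e_l$ and $b_l$ is $\phi_l$. Hence (b) holds on a fixed neighborhood of $w_0$ for all small $\delta$. By (7), the tensions cannot all vanish there. Exact projection therefore also has no rest point whose model is near $\mu$.
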